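# The Worst Case of Policy Iteration on Deterministic Markov Decision Processes: A Base Between √3 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Howard's policy iteration can take $3^{N/2-o(N)}$ iterations on deterministic Markov decision processes (MDPs) with $N$ states. For every $\alpha<\sqrt3$, a constant number of actions per state suffices for $\alpha^N$ iterations. The same instances work for the average reward, for all discount factors close enough to one, and for every tie-breaking rule. The largest base previously established was $2^{1/44}<1.02$. We also show that the algorithm always stops within $N2^N$ iterations, whatever the number of actions. Earlier upper bounds had a base that grows linearly with this number.

**Keywords.** deterministic Markov decision processes; policy iteration; worst-case complexity.

## 1 Introduction

A deterministic MDP is a directed graph with rewards on its edges. A policy selects one outgoing edge at each state, and it is judged by the discounted sum or the long-run average of the rewards it collects (Puterman, 1994). Policy iteration (Howard, 1960) searches for an optimal policy by alternating evaluation with a greedy update at all states.

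The single-switch rule of Dantzig is strongly polynomial on deterministic MDPs (Post and Ye, 2015), and so is a recent rule that restricts simultaneous switches (Qiao et al., 2026). For Howard's rule, exponential lower bounds were first obtained with stochastic transitions (Fearnley, 2010; Hollanders et al., 2012), while the deterministic lower bounds remained quadratic (Hansen and Zwick, 2010; Asadi et al., 2025). Zhong and Ye (2026) proved that the deterministic case is exponential too. Their constructions give $\Omega(2^{N/118})$ iterations for discounted MDPs with two actions per state, and $\Omega(2^{N/44})$ iterations for average-reward MDPs with four.

The known upper bounds are much larger. With $k$ actions per state, Mansour and Singh (1999) give $O(k^N/N)$. For deterministic discounted MDPs, Goenka et al. (2026) count cycles to obtain $\mathrm{poly}(N,k)\,((k+1)!)^{N/(k+1)}$, and they obtain the golden ratio as a base when $k=2$. Their general base is about $k/e$. These results leave the worst case anywhere between $1.015^N$ and $\exp(O(N\log N))$.

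**Our contributions.** We place the base between $\sqrt3$ and $2$ under both criteria.

- **A lower bound with base $\sqrt3$.** With $k$ actions per state, policy iteration can take $3^{(1/2-O(\log\log k/\log k))N}$ iterations (Theorem 1). Our counter stores nearly one ternary digit per two states, and all other parts of the instance occupy a fraction of the states that vanishes as $k$ grows.
- **An upper bound with base $2$.** Policy iteration takes fewer than $N2^N$ iterations (Theorem 5). This improves the base of Goenka et al. for every $k\ge3$, and it shows that the worst case is $\exp(\Theta(N))$ when the number of actions is unrestricted.

Table 1 compares the bounds. Theorem 1 needs $k$ to be a large constant, so it does not replace the two-action and four-action results of Zhong and Ye.

*Table 1. Worst-case iteration counts, up to polynomial factors.*

| | Earlier work | This paper |
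|---|---|---|
| Lower bound, discounted | $2^{N/118}\approx1.006^N$ | $3^{N/2-o(N)}\approx1.732^N$ |
| Lower bound, average reward | $2^{N/44}\approx1.016^N$ | $3^{N/2-o(N)}\approx1.732^N$ |
| Upper bound | about $(k/e)^N$ | $2^N$ |

Several ingredients have precedents. Zhong and Ye encode a counter in the reward of a cycle and pass it back and forth between two groups of states. Distracting a state with an edge that is only temporarily better is the principle behind the deceleration lanes of Friedmann (2009). Fearnley and Savani (2016) run clocked Boolean gates inside all-switches strategy improvement for two-player games.

## 2 Lower bounds for discounted and average-reward MDPs

We write an action as an edge $e=(s,s')$ with reward $r(e)$. If a policy selects $e$, its discounted value $V$, gain $J$ and bias $h$ satisfy
$$V(s)=r(e)+\gamma V(s'),\qquad J(s)=J(s'),\qquad h(s)=r(e)-J(s)+h(s').$$
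We fix an order of the states and let $h$ vanish at the first state of each cycle of the policy. *Step $t$* of policy iteration evaluates $\pi_t$ and forms $\pi_{t+1}$ by choosing, at every state, an edge that maximizes
$$r(e)+\gamma V(s')\qquad\text{or, lexicographically,}\qquad\bigl(J(s'),\ r(e)+h(s')\bigr).$$
The current edge is kept if it is a maximizer, and other ties are broken arbitrarily. We count the steps that change the policy.

A policy is *unichain* if it has exactly one cycle. Its gain is then a constant $\mu$. We call $r(e)+h(s')$ the *offer* of $e$, so the average-reward update chooses a largest offer at each state.

**Theorem 1.** *There are absolute constants $c$ and $k_0$ with the following property. For all $k\ge k_0$ and $N\ge k^2$, there is a deterministic MDP with $N$ states, at most $k$ actions per state and nonnegative integer rewards of $O(N)$ bits, on which Howard's policy iteration takes at least*
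$$3^{\left(\frac12-c\frac{\log\log k}{\log k}\right)N}$$
*iterations from a specified initial policy. This holds for the average reward and for every discount $\gamma\in[1-2^{-cN},1)$, however ties are broken.*

A large constant $k$ gives any base below $\sqrt3$ with encoding length $O(N^2)$. The choice $k=\lfloor\sqrt N\rfloor$ gives $3^{N/2-o(N)}$.

The basic component is a two-cycle whose edges have reward about $1$. Suppose that the cycle of the current policy has mean about $0$ and visits one of these two states, while the other state points to the visited one. The unvisited state then has the larger bias. In the next step the two states exchange roles, and the two-cycle is never closed. It can be visited in either of two phases or not at all, so it stores a ternary digit.

To erase digits, we raise the biases around them while they are off the current cycle. All other digits must then be raised by the same amount. We therefore take a small fraction of the digits off the cycle at a time, and let a shared bypass carry their reward.

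### 2.1 Formal construction

Fix integers $m,n\ge3$. Choose $w$ to maximize $\binom mw2^w$, and note that $w\ge2$. Let $\omega_0<\dots<\omega_q$ be the integers in $[0,3^m)$ with exactly $w$ nonzero ternary digits. Then
$$q\ge\frac{3^m}{m+1}-1\ge\frac{3^m}{2m}.\tag{1}$$
Let $N$ be the number of states constructed below, and set
$$G=(q+1)^2,\qquad\Delta=1.2,\qquad\eta=\frac1{40G},$$
$$\kappa=\frac{\eta}{100N^2},\qquad\varepsilon=\frac{\kappa}{100N3^{mn}},\qquad\theta=\frac{\varepsilon}{4N},\qquad\delta=\frac{\varepsilon}{100N^2}.$$
The graph does not depend on the last four numbers. The terms of a reward that involve them form its *fine part*. The rest is its *coarse part*, which is always an integer multiple of $\eta$.

**Pairs and rings.** States come in pairs $u=(u^0,u^1)$, with superscripts read modulo 2. A *straight connection* from $u$ to $v$ consists of the two edges $u^a\to v^a$. A *crossed connection* consists of the two edges $u^a\to v^{a+1}$. Both edges of a connection have the same reward.

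A *ring* is a pair $u$ with a crossed connection to itself, of reward $1+\delta\operatorname{pos}(u)$. The positions $1,2,\dots$ are assigned to the rings in the following order:

1. $A_0,B_0$;
2. for $i=1,\dots,n$ in turn, $A_i,\ B_i,\ I_i,\ M_{i,0},\dots,M_{i,m-1},\ E_i$;
3. the *erasers*, one for each class defined below;
4. $K'$ and $K$.

The rings $M_{i,l}$ are *cells*, and all other rings are *nodes*. *Block $i$* consists of the *entry* $I_i$ and the cells $M_{i,l}$.

**Windows, classes and teams.** For $0\le j\le n$, *window $j$* consists of those of the blocks $j$ and $j+1$ that exist. We attach the following data to it.

- Its *slot* is $\sigma(j)=\lfloor j/2\rfloor\bmod G$.
- Its predecessor is $U_j^-=E_{j-1}$, or $K$ if $j\le1$.
- Its successor is $U_j^+=I_{j+2}$, or $K$ if $j\ge n-1$.
- Its final node is $F_j=E_{\min(j+1,n)}$.

Among the windows $1,\dots,n-1$, those with the same residue modulo $2G$ form a *class*. Those with the same parity and the same value of $\lfloor j/(2G)\rfloor$ form a *team*. Each of the windows $0$ and $n$ is a class and a team by itself. Thus the windows of a class have equal slots, and the windows of a team have distinct slots.

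**Transitions in a block.** The *exits* of block $i$ are $E_i$ and the erasers of the classes of windows $i-1$ and $i$. For all superscripts $a,b$ and every exit $Y$, the block has the *forward edges* in Table 2.

*Table 2. Forward edges. Here $d=1$ if $a=b$, and $d=2$ otherwise.*

| From | To | Reward |
|---|---|---|
| $I_i^a$ | $M_{i,l}^b$ | $-w\kappa+d\,3^{m(i-1)+l}\varepsilon$ |
| $M_{i,l'}^a$ with $l'<l$ | $M_{i,l}^b$ | $\kappa+d\,3^{m(i-1)+l}\varepsilon$ |
| $I_i^a$ | $Y^a$ | $-w\kappa$ |
| $M_{i,l}^a$ | $Y^b$ | $\kappa$ |

Block $i$ will store a *digit* $x_i\in\{0,\dots,q\}$. The *content* $z$ of window $j$ is the tuple of its digits. Its *weight* is
$$\operatorname{wt}_j(z)=\varepsilon\sum_{i\text{ in window }j}3^{m(i-1)}\omega_{x_i}.$$
Distinct contents have distinct weights, and all windows of a team order their contents by weight in the same way.

**Gates, switches and links.** A *gate* is a pair $g$ with a straight connection of reward $0$ to its *carrier* and with crossed connections to other gates, its *inputs*. A carrier is a node or one of the line pairs defined below. Except at comparators, also defined below, an input connection has reward

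- $-0.9$ if both gates have the same carrier, in which case the input is called *local*;
- $0.4$ if the input is carried by $K$ and $g$ is not;
- $-0.8$ if $g$ is carried by $K$ and the input is not.

A gate that serves as a nonlocal input will have only local inputs.

A *switch* is a gate with a single input, which is local. That input in turn has a single input, which is carried by $K$ and called the *control* of the switch. A *link* is a straight connection from a node to a switch.

**Writers.** Consider a class with eraser $X$. For every cell state of one of its windows, we add a switch $W$ carried by $X$, called a *writer*. In each window of the class, the corresponding cell state has an edge of reward $\eta$ to $W^0$.

**Bypasses and comparators.** Consider a team whose windows have $\nu\in\{1,2\}$ blocks, and put $\lambda=\nu(w+3)+2$. The team has *line pairs* $Z_1,\dots,Z_\lambda$, with straight connections $Z_d\to Z_{d-1}$ of reward $0$. For each window $j$ of the team, we add a straight connection $Z_1\to B_j$ of reward $2\eta\sigma(j)$ and a switch $p_j$ carried by $U_j^-$, called a *probe*. Define
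$$\Lambda_j=\Delta-\eta+2\eta\sigma(j),\qquad L_j^-=\begin{cases}\Delta,&j\ge2\text{ and }\sigma(j-2)<\sigma(j),\\0,&\text{otherwise.}\end{cases}$$
For each possible content $z$, the team has two further gates.

- A switch $y_z$ carried by $Z_{\lambda-6}$. Each $A_j$ of the team has a *bypass link* to $y_z$, of reward $-\Lambda_j+\operatorname{wt}_j(z)$.
- A *comparator* $c_z$ carried by $Z_\lambda$. Its inputs are the probes of the team, and the connection to $p_j$ has reward
$$-1+\Lambda_j-L_j^-+\varepsilon/2-\operatorname{wt}_j(z).\tag{2}$$

The *target* of a bypass link of $A_j$ is $B_j$. The target of any other link is the carrier of its switch. Section 2.3 supplies the other links and the controls.

### 2.2 Ternary encoding and policy values

*Time $t$* refers to the policy $\pi_t$. For a pair $u$ that is not a cell, $u^t$ is *leading* at time $t$ and $u^{t+1}$ is *trailing*. A gate is *on* if its leading state uses the carrier edge, and *off* otherwise.

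A cell $M$ is either empty or holds a *token* of phase $a\in\{0,1\}$. In the second case, $M^{t+a}$ is leading and the other state is trailing. A block is *regular* if

- the leading states of its entry and tokens use their ring edges, and
- every other state of the block uses a forward edge to the trailing state of a token or an exit.

A regular block $i$ is *complete* if $E_i$ is the only exit in use and the path from the trailing state of $I_i$ visits all its tokens.

To store the digit $x$, we put tokens at the nonzero ternary digits of $\omega_x$. Regard the entry as a token of phase $0$. Each token has the phase of the preceding one if its ternary digit is $1$, and the opposite phase if it is $2$. By Table 2, the path through a complete block $i$ then has $w+1$ edges and reward $3^{m(i-1)}\omega_x\varepsilon$, at even and odd times alike.

Every policy in our run will be unichain, and the coarse parts on its cycle will sum to zero. The *coarse value* $\varphi_t$ is the bias computed from the coarse parts alone, normalized by $\varphi_t(K^t)=0$. *Coarse offers* are defined in the same way. The *level* of a pair $u$ that is not a cell is
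$$L_t(u)=\varphi_t(u^{t+1})+1.$$

### 2.3 Schedule and initial policy

In each step, the schedule assigns one link to every node that is not an entry. It also prescribes the levels of the nodes. To *move $u$ to $v$ at level $L$* means to assign to $u$, from now on, a link with target $v$ and coarse reward $L-L_t(v)$. Besides the bypass links, we install one link, with its own switch, for each triple of node, target and reward that occurs.

**Rounds and sweeps.** A *round* consists of $q$ *sweeps* in which the even windows are *active*, followed by $q$ sweeps in which the odd windows are active. The other windows are *idle*. In each half of the round, the sweeps carry the labels $x=0,\dots,q-1$. In a sweep with label $x$, an active window is *due* in two cases:

- it has two blocks and content $(q,x)$, and its *replacement* is then $(0,x+1)$;
- it is window $0$, its content is $0$ and $x=0$, and its replacement is then $q$.

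The sweep gives every due window its replacement. This increases the weight of the window by at least $\varepsilon$.

**Stages.** At the start of a sweep, $K$ and $K'$ have target $I_1$, and $E_i$ has target $I_{i+1}$ for $i<n$. The node $E_n$, all $A_j$ and $B_j$, and all erasers have target $K$. Each $A_j$ has level $-\eta$, each eraser has level $-2\eta$, and all other nodes have level $0$.

A sweep is divided into *stages* of $2m+C_0$ steps, where $C_0$ is a sufficiently large even absolute constant. The moves of a stage are made in its second step, so they take effect at an even time. The sweep runs stage 0 of Table 3, then stages 1–7 for each slot $0,\dots,G-1$ in turn, and then stages 8–11. Stages 1–7 act simultaneously on all active windows $j$ of the current slot.

*Table 3. The stages of a sweep. In stages 3 and 7, $K'$ repeats any move of $K$.*

| Stage | Moves |
|---|---|
| 0 | Move $B_j$ to $K$ at level $\Delta$, for every idle $j$. |
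| 1 | Move $B_j$ to $U_j^+$ at level $\Delta-\eta$. |
| 2 | Assign to $A_j$ the bypass link for the content of window $j$. Its level becomes $0$. |
| 3 | Move $U_j^-$ to $A_j$ at its current level. |
| 4 | If window $j$ is not due, move $F_j$ to $U_j^+$ at level $\Delta$. |
| 5 | Move the eraser of the class of $j$ to $K$ at level $\Delta-2\eta$. |
| 6 | If window $j$ was due at the start of the slot, move $F_j$ to $U_j^+$ at level $\Delta$. |
| 7 | Move $U_j^-$ to the first entry of window $j$ at its current level. Move $A_j$ and $B_j$ to $K$ at levels $\Delta-\eta$ and $\Delta$. |
| 8 | Move the nodes $A_j$ and the erasers of idle windows to $K$ at levels $\Delta-\eta$ and $\Delta-2\eta$. Move $K'$ to $I_1$ at level $\Delta$. |
| 9 | Move every node with target $K$ to $K'$ at its current level. |
| 10 | Move $K$ to $I_1$ at level $\Delta$. The normalization then subtracts $\Delta$ from all levels. |
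| 11 | Move the nodes of stage 9 back to $K$ at their current levels. |

Within a slot, let $t_0$ and $t_1$ be the times at which stages 5 and 6 take effect. In a window that is not due, all nodes $I_i$ and $E_i$ rise to level $\Delta$ together with $F_j$. In a due window, those other than $F_j$ rise to $\Delta-2\eta$ at time $t_0+1$, and to $\Delta$ at time $t_1+1$ or $t_1+2$.

**Ticks.** Let $\tau=O(qGm)$ be the number of steps in a round. Let $t^*$ be the step in which stage 7 makes its moves for window $0$ in the first sweep. The links assigned to $K$ and $K'$ in step $t$ have fine part
$$\theta\cdot\bigl((t-t^*)\bmod\tau\bigr),\tag{3}$$
called the *tick*. All other links installed in this subsection have fine part zero.

**Controls.** Exactly the following switches should be on:

- at time $t$, the switches of the links assigned in step $t$;
- during the slot of an active window $j$, the probe $p_j$;
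- at time $t_0$, for each active class of the current slot, the writer of $M^{a+1}$ whenever the replacement for the current label, if there is one, has a token of phase $a$ in the cell $M$.

Appendix A proves two facts on which we base the controls. First, a gate other than a comparator is on at time $t+1$ if and only if all its inputs are off at time $t$, so it is a NOR gate. Second, from three steps after the move of stage 1 until the moves of stage 7, $c_z$ is on if and only if $z$ is heavier than the content that the team's current window had at the start of the slot. Thus the comparators determine that content, which we call the *reading* of the team.

Consider a loop of $\tau$ gates carried by $K$, each the only input of the next. Since $\tau$ is even, a suitable initialization makes the loop produce any given $\tau$-periodic signal. The controls of the probes, the writers and most links are such signals. There are two exceptions.

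- The control of $y_z$ is the conjunction of a periodic signal and the test "the reading is $z$".
- The control of a link from $E_i$ to $I_{i+1}$, or from $E_n$ to $K$, depends on a bounded number of periodic signals and on the test "the reading is due" for at most two teams.

We pass each comparator through one gate with the same carrier and then to a gate carried by $K$. From these gates and from periodic signals that specify the due content, $O(G)$ NOR gates per team compute all the tests in bounded depth. Each exceptional control needs $O(1)$ more gates. The periodic signals are shifted to compensate for delays, and $C_0$ is chosen to exceed all delays.

**Size.** Apart from bypass links, each node other than $K$ and $K'$ has $O(1)$ links, and these two have at most $\tau$ each. There are $n/G+O(1)$ teams with $O(G)$ pairs each, and there are $O(Gm)$ writers. Except for boundedly many windows and teams at the two ends, the signals of window $j$ depend only on $j\bmod2G$, and those of a team depend only on its parity. Hence $O(Gm+\tau)$ loops suffice. For an absolute constant $C_1$, we obtain
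$$\tau\le N\le(2m+C_1)n+2^{C_1m},\qquad\text{with at most }2^{C_1m}\text{ actions per state.}\tag{4}$$

**Initial policy.** Under $\pi_0$, every block is complete and stores the digit $0$. The leading state of each node uses its ring edge. The trailing state of each node other than an entry uses the link assigned in the last step of a round. Both states of each $Z_1$ point to the $B_j$ of largest slot in the team.

The trailing state of each gate uses its carrier edge. A gate is on if it would be on at time $0$ had the loops been running forever with all comparators held on. This is well defined because the gate network is acyclic outside the loops. The leading state of a gate that is off uses any input edge.

## 3 Proof of the lower bound

### 3.1 Counting under policy iteration

The tick is reset once per round, and the replacement in window $0$ pays for the reset. We first check that this replacement remains available.

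**Lemma 2 (Carries).** *Starting from zero digits, the replacement rules give $x_1=0$ at the start of each of the first $q^{n-1}-1$ rounds.*

*Proof.* Replacements in two-block windows preserve $\sum_ix_iq^{i-1}$, and window $0$ adds at most $q$ per round. The sum therefore stays below $q^n$, so $x_n<q$.

We claim that at the start of each half-round, the second digit of every active two-block window is below $q$. This holds initially. If it holds for one half-round, then each of its active two-block windows with first digit $q$ is due in some sweep. All these windows therefore end the half-round with first digit below $q$. Every second digit in the next half-round is one of these first digits or is $x_n$, which proves the claim.

Thus window $0$ sets $x_1=q$ in the first half of each round, and window $1$ restores $x_1=0$ in the second. ∎

**Lemma 3 (Counting).** *Suppose that each step, starting from $\pi_0$, chooses an arbitrary largest offer at every state. For $q^{n-1}-1$ rounds, all policies are unichain, they follow the schedule, and every step changes the policy.*

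**Proof overview.** The cycle of $\pi_t$ consists of trailing states. In step $t$, the trailing states of nodes and tokens take their ring edges. Each leading state compares its ring edge with an edge toward a later ring. The terms $\delta\operatorname{pos}(u)$ favor the later ring, and the tick makes up for the decrease in position after $K$ or $K'$. The leading states therefore form the next cycle.

Stages 1–3 replace a window by a bypass of the same length and reward. If the window is not due, stage 4 raises it with its tokens intact, and it ignores the eraser in stage 5. If it is due, the eraser outbids even the ring edges. This removes all tokens, and the writers create new ones. Stage 7 returns the window to the cycle. Appendix A verifies every comparison.

### 3.2 Discounts close to one

Passing to a discount close to one is a standard device; see, for example, Hollanders et al. (2012). We use a version that allows ties.

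**Lemma 4.** *Let the rewards be integers of absolute value at most $R$, and let $0<1-\gamma<1/(8N^3R)$. Under a unichain policy, every edge that maximizes $r(e)+\gamma V(s')$ at its state has a largest offer.*

*Proof.* We have $\|h\|_\infty\le2NR$. Along the trajectory $s=s_0,s_1,\dots$, the reward of the $t$-th edge is $\mu+h(s_t)-h(s_{t+1})$. Summation gives
$$V(s)=\frac{\mu}{1-\gamma}+h(s)-\rho(s),\qquad\rho(s)=(1-\gamma)\sum_{t\ge0}\gamma^th(s_{t+1}).$$
The difference $\rho(s_0)-\rho(s_1)=(1-\gamma)(h(s_1)-\rho(s_1))$ has absolute value at most $2(1-\gamma)\|h\|_\infty$. All states reach a common state within $N-1$ edges, so $\rho$ varies by at most $4(N-1)(1-\gamma)\|h\|_\infty$.

For two edges at one state, the difference of the discounted action values is therefore within $4N(1-\gamma)\|h\|_\infty<1/N$ of the difference of the offers. Distinct offers differ by at least $1/N$, because $\mu$ has denominator at most $N$. ∎

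### 3.3 Proof of Theorem 1

Given $k$ and $N$, take
$$m=\Bigl\lfloor\frac{\log_2k}{C_1}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac{N-k}{2m+C_1}\Bigr\rfloor.$$
Both are at least $3$ if $k_0$ is large. By (4), the instance has at most $N$ states and at most $k$ actions per state. We pad it with states that have a single edge to $K^0$.

All rewards are bounded by an absolute constant and are integer multiples of $\delta$, and $1/\delta=2^{O(N)}$. Dividing by $\delta$ and adding a common constant gives nonnegative integers of $O(N)$ bits without changing any comparison.

For the average reward, Lemma 3 gives at least $(q^{n-1}-1)\tau\ge q^n$ iterations. By Lemma 4 and induction, the same bound holds for $\gamma\ge1-2^{-cN}$ when $c$ is large enough. Finally, (1) and $N\ge k^2$ give
$$\log_3q^n\ge n\bigl(m-\log_3(2m)\bigr)\ge\frac N2\Bigl(1-O\Bigl(\frac{\log m}{m}\Bigr)\Bigr).$$
Since $m=\Theta(\log k)$, the theorem follows. ∎

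## 4 Upper bounds for discounted and average-reward MDPs

**Theorem 5.** *On every deterministic MDP with $N$ states, Howard's policy iteration takes fewer than $N2^N$ iterations. This holds for every initial policy and any number of actions, for the average reward and for every discount $\gamma\in(0,1)$.*

A step *creates* a cycle if the new policy contains it and the old one does not. It is known that one of any $N$ consecutive iterations creates a cycle; see Scherrer (2016) for discounted MDPs and Zhong and Ye (2026) for the average reward. We recall the argument below. The new point is that created cycles can be counted by their sets of states.

*Proof.* Let $P_t(s)$ be $V^{\pi_t}(s)$ in the discounted case. In the average-reward case, let it be the pair $(J^{\pi_t}(s),h^{\pi_t}(s))$, ordered lexicographically. We use the policy improvement theorem: $P_{t+1}(s)\ge P_t(s)$ for all $s$, with strict inequality if $s$ changes its edge (Puterman, 1994, Section 6.4; Zhong and Ye, 2026, Section 4).

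**Iterations without a new cycle.** Define the increasing maps $\Phi_e(V)=r(e)+\gamma V$ and $\Phi_e(J,h)=(J,r(e)-J+h)$, according to the criterion. Step $t$ maximizes $\Phi_e(P_t(s'))$ over the edges $e=(s,s')$. By monotonicity,
$$P_{t+1}(s)\ge\Phi_e(P_t(s'))\qquad\text{for every edge }e=(s,s').\tag{5}$$
Suppose that $N$ consecutive iterations create no cycle, and number their policies $\pi_0,\dots,\pi_N$. Then $P_0=P_N$ on the cycles of $\pi_N$. By (5) and induction, $P_t(s)=P_N(s)$ whenever $\pi_N$ leads from $s$ to a cycle within $t$ edges. Hence $P_{N-1}=P_N$, which contradicts strict improvement.

**Number of new cycles.** Suppose that step $t$ creates a cycle $C$ with state set $S$. In the discounted case, put $f=\gamma V^{\pi_t}$ and $g_t=(1-\gamma)V^{\pi_t}$. In the average-reward case, put $f=h^{\pi_t}$ and $g_t=J^{\pi_t}$. In the latter case $J^{\pi_t}$ does not decrease along the edges of $C$, so it is constant on $S$.

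In both cases, each edge of $C$ maximizes $r(e)+f(s')$ among the edges from its state into $S$. Let $C'$ be any cycle with state set $S$. Both cycles leave and enter each state of $S$ exactly once, so their total rewards satisfy
$$r(C)+\sum_{s\in S}f(s)\ \ge\ r(C')+\sum_{s\in S}f(s).$$
Therefore $r(C)$ equals the largest total reward $r^*(S)$ of a cycle with state set $S$. This number does not depend on $t$.

For $e=(s,s')\in C$, the improvement $r(e)+f(s')-f(s)-g_t(s)$ over the old edge at $s$ is nonnegative. It is positive for at least one edge, because $C$ is new. Summing over $C$, and then summing the evaluation equations of $\pi_{t+1}$ over $C$, we obtain
$$\sum_{s\in S}g_t(s)<r^*(S)=\sum_{s\in S}g_{t+1}(s).$$
Since $g_t$ is nondecreasing in $t$, this happens at most once for each $S$. Thus at most $2^N-1$ iterations create a cycle. The total number of iterations is at most $(2^N-1)+(N-1)2^N<N2^N$. ∎

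## 5 Conclusion

Under either criterion, the worst-case number of iterations of Howard's policy iteration on deterministic MDPs lies between $3^{N/2-o(N)}$ and $N2^N$. The two exponents differ by a factor of less than $1.27$ for large $N$. We have not determined the exact base, and the gap remains wide when each state has only a few actions.

## Appendix A: Proof of Lemma 3

We prove the following properties by induction on $t$.

- **(P1)** The leading state of every node uses its ring edge. The trailing state of every node other than an entry uses the link assigned in step $t-1$. The nodes have the prescribed levels.
- **(P2)** The trailing state of every gate uses its carrier edge. The two states of each $Z_1$ point to the same pair.
- **(P3)** Every block is complete and stores its current digit, except for the blocks of a due window from time $t_0+1$ to the end of stage 6. Those behave as described in Section A.5.
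- **(P4)** The switches that are on are exactly those listed in Section 2.3.

These properties hold at time $0$. We assume them up to time $t$, and we omit the subscript $t$ where possible.

### A.1 Values and offers

Under $\pi_t$, every state leads to the trailing state of a node. From there the path visits only trailing states, and the positions of its rings increase until it reaches $K$ or $K'$. These two nodes have the same target, so $\pi_t$ is unichain. Its cycle avoids the windows that are being rewritten, and so it passes only through complete blocks.

The coarse reward between consecutive nodes on this path is the difference of their prescribed levels. Each move preserves this property. Indeed, when Table 3 raises a node other than $F_j$, no node remains directed to it, and when it raises $F_j$, only nodes of window $j$ lead to it. Hence the coarse parts on the cycle sum to zero.

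The multiples of $\kappa$ cancel in each complete block. Without these multiples, every fine part has absolute value at most $3^{mn}\varepsilon$. Therefore
$$|\mu|\le3^{mn}\varepsilon=\frac{\kappa}{100N}.\tag{6}$$
Shift $h$ so that it agrees with $\varphi$ at one state of the cycle. Every fine part has absolute value at most $N\kappa$, so $|h-\varphi|\le2N^2\kappa=\eta/50$. Each offer is thus within $\eta/25$ of its coarse offer, which is a multiple of $\eta$. Consequently, *an edge with a strictly larger coarse offer has a strictly larger offer.*

For a node or line pair $u$, the leading and trailing states have coarse values $L(u)$ and $L(u)-1$. A gate has the level of its carrier.

We also need one exact identity. Write $\bar s$ for the other state in the pair of $s$. Let $s$ and $x$ belong to rings $u$ and $v$, and suppose that $x$ uses its ring edge. Let $P$ be a path from $s$ to $x$ that follows $\pi_t$ after its first edge $e$. The bias equations give
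$$\operatorname{offer}(e)-\operatorname{offer}(s\to\bar s)=\Gamma+\delta\bigl(\operatorname{pos}(v)-\operatorname{pos}(u)\bigr),\tag{7}$$
where
$$\Gamma=r(P)-|P|\mu+h(\bar x)-h(\bar s).$$
In our applications, flipping all superscripts turns $P$ into a *mirror path* from $\bar s$ to $\bar x$ with the same reward. If $\pi_t$ follows the mirror path, then $\Gamma=0$.

### A.2 Lines and level differences

Both states of $Z_1$ choose the window $j$ that maximizes $L(B_j)+2\eta\sigma(j)$. These numbers are distinct, because $L(B_j)\in\{0,\Delta-\eta,\Delta\}$, the slots are distinct and $2\eta\sigma(j)<0.05$. This preserves the second part of (P2). After stage 1 takes effect for window $j$, and until stage 7 does, the maximizer is $j$. The line then has level $\Lambda_j$ from the next step on.

Every level is within $0.05$ of $0$ or of $\Delta$. In the second case we call the pair *raised*. We say that $u$ is *ahead of* $v$ if $u$ is raised and $v$ is not.

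**Claim.** *Suppose that at time $t'$ of the schedule, a link from $u$ to $v$ other than a bypass link is in use. Alternatively, suppose that $u$ is a line pair of the team of window $j$, that $v=U_j^-$, and that $t'$ lies in stage 2 of window $j$. Then at every time $t$,*
$$\bigl(L_{t'}(u)-L_{t'}(v)\bigr)-\bigl(L_t(u)-L_t(v)\bigr)\le1.4.\tag{8}$$

*Proof.* It suffices to show that if $u$ is ahead of $v$ at time $t'$, then $v$ is never ahead of $u$. A raised pair stays raised until stage 10, when all raised pairs drop together. So only the order of raising within a sweep matters.

- The node $K$ is never raised. The node $K'$ is never ahead of its target, and no node is ahead of $K'$ while using a link to it. This covers all cases that involve $K$ or $K'$.
- Let $(u,v)=(E_i,I_{i+1})$. When window $i$ is active, the two nodes have equal levels. Otherwise they are raised in the distinct slots $\sigma(i-1)$ and $\sigma(i+1)$, whose order is fixed.
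- Let $(u,v)=(E_{j-1},A_j)$. If $u$ is ahead at time $t'$, then $\sigma(j-2)<\sigma(j)$, so $u$ is raised first whenever $j$ is active. When $j$ is idle, $A_j$ is not raised until stage 8.
- Let $(u,v)=(B_j,I_{j+2})$. If $u$ is ahead at time $t'$, then $\sigma(j)<\sigma(j+2)$, so $u$ is raised first whenever $j$ is active. When $j$ is idle, $B_j$ is raised in stage 0.
- Let $u$ be a line pair and $v=E_{j-1}$. If $u$ is ahead at time $t'$, then $\sigma(j)<\sigma(j-2)$, so $u$ is raised first whenever $j$ is active. When $j$ is idle, the line is raised in stage 0. ∎

### A.3 Determine the actions at gates

Let $g'$ be an input of $g$, connected with coarse reward $\beta$. Define the *margin* of this connection by $D=\beta+L(g')-L(g)$. A local input has $D=-0.9$. The inputs of reward $0.4$ or $-0.8$ have $-0.85\le D\le0.45$. By (2) and (8), the inputs of a comparator have $D\le0.4$.

At the leading state of $g$, the carrier edge has coarse offer $L(g)$, and an input edge has coarse offer $L(g)+D-1$. The carrier edge wins, which preserves the first part of (P2).

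At the trailing state of $g$, the carrier edge has coarse offer $L(g)-1$. An input that is on has coarse offer $L(g)+D$. An input that is off uses one of its own input edges, of margin $D'$ say, and has coarse offer $L(g)-1+D+D'$. At least one of these two connections is local, so $D+D'\le-0.45$. Hence inputs that are off lose to the carrier.

Except at comparators, we have $D>-1$, so inputs that are on beat the carrier. This proves the NOR rule. In particular, a switch is on at time $t+2$ exactly when its control is on at time $t$. When a switch $g$ is off, its leading state has coarse value $L(g)-1.9$.

### A.4 Determine the actions at nodes other than entries

Consider a link of coarse reward $\beta$ from such a node $u$ to a switch $g$, and put $D=\beta+L(g)-L(u)$. We have $D\le1.4$. For a bypass link this follows from $\beta\le-1.15$, and for other links it is (8).

At the trailing state of $u$, the ring edge has coarse offer $L(u)+1$, and the link has coarse offer $L(u)+D-1$. The ring edge wins.

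At the leading state, the ring edge has coarse offer $L(u)$. A link whose switch is off has coarse offer $L(u)+D-1.9$ and loses. By (P4), an unassigned link can have its switch on only if it is a bypass link of some $A_{j'}$, while another window $j$ of the same team is using the line. Its coarse offer is then $2\eta(\sigma(j)-\sigma(j'))$. If $j'$ has a later slot, this is at most $-2\eta$, whereas $L(A_{j'})=-\eta$. If $j'$ has an earlier slot, it is below $0.05$, whereas $A_{j'}$ is raised. So this link also loses to the ring edge.

It remains to show that the assigned link beats the ring edge. For a move that raises $u$, its coarse offer is larger. Otherwise we apply (7) to the path from the leading state of $u$ through the assigned link to the leading state of its target. We first compute $\Gamma$ without the change in the tick.

- If $u$ makes no move, then $\Gamma=0$.
- In stage 3, compare the two routes from $U_j^-$ to $U_j^+$. The route through the blocks has $\nu(w+3)+2=\lambda$ edges. The route through $A_j$, $y_z$, the line and $B_j$ has $2+2+(\lambda-6)+2=\lambda$ edges. Both have coarse reward $L(U_j^-)-L(U_j^+)$ and fine reward $\operatorname{wt}_j(z)$. Hence $\Gamma=0$.
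- In stage 7, the blocks are complete by (P3). The same comparison shows that $\Gamma$ is the new weight of the window minus its old weight, so $\Gamma\ge0$.
- In stages 9 and 11, $K$ and $K'$ have the same target and the same tick. The biases of their trailing states thus differ by exactly the difference of their levels, and $\Gamma=0$.

If $u\notin\{K,K'\}$, its target has a larger position, so (7) is positive.

If $u\in\{K,K'\}$, the position term in (7) is at least $-N\delta$. For $t\not\equiv t^*\pmod\tau$, the tick (3) adds $\theta=25N\delta$ to $\Gamma$. For $t\equiv t^*$, it subtracts less than $\tau\theta\le\varepsilon/4$. In that step, Lemma 2 shows that window $0$ has just received its replacement, so $\Gamma\ge3\varepsilon/4>N\delta$. In both cases (7) is positive.

### A.5 Determine the actions in blocks

**Step 1. Tokens persist.** Let a block be regular, and let $H$ be the largest level of its exits. Assume that

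> (∗) every exit in use has level at least $H-2\eta$, and every writer edge has coarse offer below $H$.

The leading states of the block have coarse values in $[H-2\eta,H]$, and its other states have coarse values at most $H-1$. At the trailing state of the entry or of a token, the ring edge has coarse offer at least $H+1-2\eta$. No other edge offers more than $H$, so the ring edge wins.

Let $s$ be any other state of the block. Its partner $\bar s$ uses a forward edge to the trailing state of a token or an exit. By (7) with $\Gamma=0$, the mirror edge at $s$ beats the ring edge. Moreover, $s$ has an edge of coarse offer $H$ to the leading state of an exit. Hence $s$ chooses a forward edge to the leading state of a token or of an exit of level $H$.

The block is therefore regular at time $t+1$, with the same tokens and phases. It uses only exits that had level $H$ at time $t$.

**Step 2. The path visits all tokens.** Suppose in addition that block $i$ has $w$ tokens, and that $E_i$ is its unique highest exit and its only exit in use. Write $u_0=I_i$, let $u_1,\dots,u_w$ be the tokens in order, and write $u_{w+1}=E_i$. Assume that the trailing state of $u_b$ points to $u_{b+1}$ whenever $a<b\le w$. This is vacuous for $a=w$.

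Consider the leading state of $u_{a'}$, where $a\le a'\le w$. Its edge to the leading state of $u_b$, for $b>a'$, has offer equal to a constant independent of $b$, plus $(w+1-b)\kappa$, plus an error. By (6), the error is at most $2N\cdot\kappa/(100N)=\kappa/50$ in absolute value. So this state chooses $b=a'+1$, and the assumption holds at time $t+1$ with $a-1$ in place of $a$. Thus the block is complete after at most $w+1$ steps, and a complete block stays complete.

Steps 1 and 2 apply at all times, except in a due window from time $t_0$ to time $t_1+1$. Indeed, at all other times both erasers lie at least $2\eta$ below $E_i$, and a writer edge offers at most $\eta$ more than the level of its eraser.

**Step 3. A due window is rewritten.** Let $X$ be the eraser of the window, and put $\ell=\Delta-2\eta>1$. At the even time $t_0$, the blocks of the window are complete, their nodes have level $0$, and $X$ has level $\ell$.

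In step $t_0$, a cell state whose writer is on chooses that writer, at coarse offer $\ell+\eta$. Every other cell state chooses $X^0$ at coarse offer $\ell$, since its remaining edges offer at most $1$. The state $I_i^0$ also chooses $X^0$. The state $I_i^1$ has no edge to $X^0$ and chooses its ring edge.

At time $t_0+1$, the entries have level $\ell$. In a two-block window, so does $E_j$, whose target is $I_{j+1}$. The cell states that chose a writer have coarse value $\ell-1+\eta$, and the other cell states have coarse value $\ell-1$.

In step $t_0+1$, the partner of a state that chose a writer takes its ring edge, whose coarse offer $\ell+\eta$ is the largest. The state $I_i^0$ also takes its ring edge, at coarse offer $\ell+1$. Every remaining state has a partner that points to $X^0$, so by (7) its edge to $X^1$ beats its ring edge. It therefore chooses the leading state of an exit of level $\ell$.

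At time $t_0+2$, the blocks are regular. A cell $M$ holds a token of phase $a$ exactly when the writer of $M^{a+1}$ was on. These are the tokens of the replacement.

The writers now stay off, and the exits in use have level $\ell$ or $\Delta=\ell+2\eta$. Thus (∗) holds, and the tokens persist. At time $t_1$, the node $F_j$ becomes the unique highest exit of the last block. By Step 1, it is the only exit that this block uses at time $t_1+1$, so the entry of this block has level $\Delta$. In a two-block window, $E_j$ then has level $\Delta$, and the first block follows by time $t_1+2$. By Step 2, the blocks are complete before stage 6 ends.

Together with Section A.4, this preserves (P1) and (P3).

### A.6 Determine the actions at comparators

Let $z_0$ be the content of an active window $j$ at the start of its slot. Consider a time after $Z_1$ has selected $B_j$ in response to stage 1, and before stage 7 takes effect. The probe $p_j$ is the only probe of the team that is on. By Section A.3, the trailing state of $c_z$ chooses between its carrier and $p_j$. The line has level $\Lambda_j$ and $U_j^-$ has level $L_j^-$, so by (2) the two coarse offers are equal.

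Both edges are followed by paths of $\lambda+2$ edges to the trailing state of $U_j^+$. The path from the carrier runs along the line and through $B_j$, and it has no fine reward. The path from $p_j$ takes the carrier edge of the probe, the ring edge of $U_j^-$, and then either the old blocks or their bypass.

The terms in $\mu$ cancel. The offer of the probe minus the offer of the carrier is therefore
$$\operatorname{wt}_j(z_0)-\operatorname{wt}_j(z)+\frac\varepsilon2+\xi,\qquad0\le\xi\le N\delta+\frac\varepsilon4<\frac\varepsilon2,$$
where $\xi$ accounts for the ring edge and a possible tick. Weights are integer multiples of $\varepsilon$. Hence $c_z$ is on at the next time exactly when $\operatorname{wt}_j(z)>\operatorname{wt}_j(z_0)$.

### A.7 Completing the proof of Lemma 3

Sections A.3 and A.6 establish, through step $t$, the two facts used to design the controls. A reading is needed only from the move of stage 2 until the moves of stage 7. By the start of this interval it has been correct for longer than the delay of the network. Hence (P4) holds at time $t+1$, and the induction is complete.

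Section A.1 shows that every policy is unichain. The two states of $K$ use their ring edges alternately, so every step changes the policy. ∎
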